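\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\bw}{\gamma_{\mathrm{R}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Bandwidth Cost of Locally Repairable Convertible Codes in the Merge Regime under Acyclic Changes of Locality}
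\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage systems re-encode their data as failure rates and workloads drift, and \emph{convertible codes} are designed to make such conversions cheap. Chopra, Singhvi and Rashmi proved a lower bound on the bandwidth cost of merging codewords of locally repairable codes (LRCs) when all local groups and local parities are preserved. Their bound is tight when the number of final global parities is at most the locality.

In this work, the locality and the numbers of local and global parities may all change during the merge. We consider systematic LRCs with disjoint local groups that are optimal-distance or maximally recoverable. We fix the \emph{layout} of the conversion, which specifies the final groups and the parity nodes that are kept. Suppose that the initial and final groups overlap without cycles, as groups of consecutive symbols of any two sizes do. We show that the minimum read bandwidth then equals the value of an explicit linear program. The lower bound assumes neither linearity nor stability. It is attained by linear codes over large fields with a suitable node size. The construction may use a different initial code for each merged codeword, but one code suffices when the layout is the same in all of them. We also obtain the optimum in closed form for two families of parameters, in which one locality divides the other and the parity counts satisfy explicit inequalities.
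\end{abstract}

\section{Introduction}

Distributed storage systems protect data against node failures with erasure codes. Since failed nodes have to be rebuilt frequently, many systems use \emph{locally repairable codes} (LRCs)~\cite{gopalan2012,huang2012}. A $(k,g,r,\ell)$-LRC divides $k$ information symbols into groups of size $r$, adds $\ell$ local parities to each group, and adds $g$ global parities to the whole codeword. Its distance is at most $g+\ell+1$, and it is \emph{optimal-distance} if equality holds.

The best parameters change over the lifetime of the data. Failure rates vary~\cite{kadekodi2019}, and data that are read often call for cheaper repair than data that are not~\cite{xia2015}. Maturana and Rashmi~\cite{MR22} formalized the change of parameters as \emph{code conversion}, and later constructed convertible LRCs with low \emph{bandwidth cost}, the amount of data moved during conversion~\cite{MR23lrc}.

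Chopra, Singhvi and Rashmi~\cite{CSR} proved a lower bound on this cost for merging $\lambda$ codewords of an optimal-distance $(k,g^I,r,\ell)$-LRC into one codeword of an optimal-distance $(\lambda k,g^F,r,\ell)$-LRC. Their theorem applies to \emph{stable} conversions, which keep as many nodes as possible, and it is tight for $g^F\le r$. In that setting only global parities are written. They left open the case in which the locality parameters change.

That case contains a new difficulty. A new local parity must depend on its own group only, yet the coordinator would like to compute it from old parities that involve other groups too. The unwanted terms have to be cancelled, and the distance of the \emph{initial} code prevents them from being absent. Moreover, if neither locality divides the other, old and new groups cut across each other.

In this work, we study conversions from $(k,g^I,r^I,\ell^I)$-LRCs to $(\lambda k,g^F,r^F,\ell^F)$-LRCs. Our main result, Theorem~\ref{thm:main}, gives the exact minimum read bandwidth for every \emph{acyclic layout} (Definitions~\ref{def:layout} and~\ref{def:acyclic}) as the value of a linear program whose number of variables is linear in the number of nodes. The usual arrangement, with groups of consecutive symbols, is acyclic for all parameters. So is every stable layout with $r^F=r^I$, and hence the theorem covers the whole setting of~\cite{CSR}. Each code may be required to be optimal-distance or maximally recoverable, and the lower bound holds for nonlinear and non-stable conversions. The matching codes need a large field and a suitable node size. They share one initial code if the layout is the same in every initial codeword, and may use different initial codes otherwise.

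The main idea of the proof is that the information that the download carries about a set of message symbols is a supermodular function of that set. For an acyclic layout, Möbius inversion turns this function into nonnegative weights on the groups, their intersections and the initial codewords (Lemma~\ref{lem:mobius}). These weights can be used as dimensions of subspaces in a linear code that reads no more than the given code.

Theorems~\ref{thm:coarse} and~\ref{thm:fine} give closed forms for two families with $r^F\ne k$, one with $r^I\mid r^F$ and one with $r^F\mid r^I$, under explicit inequalities on the parity counts. The first is optimal among all layouts, cyclic or not. The second is optimal among the layouts that subdivide the initial groups, and among all layouts under one further inequality. Table~\ref{tab:values} lists some values. In particular, the bound of~\cite{CSR} for $g^F\le r<k$ holds without stability and is attained by maximally recoverable codes.

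\begin{table}[h]
\centering
\caption{Minimum read bandwidth per initial codeword, in nodes, over all layouts. Re-encoding reads $12$.}
\label{tab:values}
\begin{tabular}{cccc}
\hline
Initial $(k,g,r,\ell)$ & Final $(k,g,r,\ell)$ & Minimum & Theorem\\
\hline
$(12,2,6,1)$ & $(24,3,24,1)$ & $7$ & \ref{thm:coarse}\\
$(12,2,6,1)$ & $(24,2,3,1)$ & $8$ & \ref{thm:fine}\\
$(12,2,6,1)$ & $(24,2,6,2)$ & $20/3$ & \ref{thm:fine}\\
$(12,4,6,1)$ & $(24,2,6,2)$ & $36/7$ & \ref{thm:fine}\\
\hline
\end{tabular}
\end{table}

\textbf{Outline of the paper:} Section~\ref{sec:background} sets up the model and discusses earlier work. Section~\ref{sec:tools} proves the inequalities on which the lower bounds rest. Section~\ref{sec:bandwidth} contains the linear program, the lower bound, the construction and the closed forms. Section~\ref{sec:conclusion} lists what remains open.

\section{Background and Notation}\label{sec:background}

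As in~\cite{CSR}, let $[a]^i=\{a(i-1)+1,\dots,ai\}$ and $[a]=[a]^1$, and write $X_\cA$ for $(X_i)_{i\in\cA}$. For real numbers $\theta_v$, put $\theta(\cA)=\sum_{v\in\cA}\theta_v$. Let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Every node stores $\alpha$ \emph{subsymbols} from $\Fq$. Entropy $\HH$ and mutual information $\II$ are taken to base $q^\alpha$, so a node has entropy at most $1$. Codes are not assumed to be linear.

\subsection{Locally Repairable Codes}

\begin{definition}[$(k,g,r,\ell)$-LRC~\cite{MR23lrc,CSR}]
Let $r\mid k$, $\ell\ge1$ and $g\ge0$. A $(k,g,r,\ell)$-LRC stores $k$ message symbols uncoded in \emph{information nodes}, whose indices are partitioned into \emph{groups} of size $r$. Each group has $\ell$ \emph{local parity nodes}, which store functions of its symbols. These $r+\ell$ nodes form a \emph{local group}, and any $r$ of them determine the rest. There are also $g$ \emph{global parity nodes}, which store functions of the message.
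\end{definition}

We identify an information node with its index. The \emph{support} $\cS_v$ of a node $v$ is $\{v\}$ for an information node, its group for a local parity, and the index set of the whole codeword for a global parity.

An erasure pattern $\cE$ with $e_\tau$ nodes in the $\tau$-th local group is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_\tau(e_\tau-\ell)^+\;\le\;\text{the number of global parity nodes outside }\cE .
\end{equation}
Every pattern of size at most $g+\ell$ is admissible, and so is every subset of an admissible pattern. An LRC is \emph{optimal-distance} if it corrects all patterns of size at most $g+\ell$. It is \emph{maximally recoverable}~\cite{gopalan2014} if it corrects all admissible patterns.

\subsection{Convertible Codes}

In the \emph{merge regime}~\cite{MR22}, $\lambda\ge2$ initial codewords of dimension $k$ become one final codeword of dimension $\lambda k$. The message is indexed by $\cK=[\lambda k]$, and the $t$-th initial codeword encodes the symbols in $\cK_t=[k]^t$. An initial node is \emph{unchanged} if it is also a node of the final codeword, and \emph{retired} otherwise. The other final nodes are \emph{new}. As in~\cite{CSR}, the information nodes are unchanged and remain information nodes. A conversion is \emph{stable} if it has the largest number of unchanged nodes that its parameters permit.

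Each initial node sends a fixed number of elements of $\Fq$, computed from its contents, to a \emph{conversion coordinator}, which computes the new nodes from them. The total number sent is the \emph{read bandwidth} $\bw$. The write bandwidth is $\alpha$ times the number of new nodes.

Following~\cite{GCT24}, we allow the initial codewords to come from different codes with the same parameters. Our lower bounds therefore also hold when they come from one code. We state when our constructions need only one.

\subsection{Locally Repairable Convertible Codes}

A \emph{locally repairable convertible code} (LRCC) is a conversion as above whose initial codes are $(k,g^I,r^I,\ell^I)$-LRCs and whose final code is a $(\lambda k,g^F,r^F,\ell^F)$-LRC. It is called optimal-distance, or maximally recoverable, if all these codes are. We number the message so that the initial groups are the sets $[r^I]^\tau$.

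\begin{definition}[Layout]\label{def:layout}
A \emph{layout} $\Lambda$ consists of the parameters above together with:
\begin{enumerate}[(i)]
\item a partition of $\cK$ into final groups of size $r^F$;
\item the set of unchanged parity nodes, given as a matching between some initial parity nodes and final parity nodes with the same supports;
\item a requirement on the initial codes and one on the final code, each being either optimal distance or maximal recoverability.
\end{enumerate}
\end{definition}

Proposition~\ref{prop:support} below shows that an unchanged node cannot change its support, so every optimal-distance LRCC has a layout. The layout fixes the write bandwidth, and only $\bw$ remains to be minimized.

\begin{definition}[Acyclic and periodic layouts]\label{def:acyclic}
A \emph{trace} is a nonempty set $\cF\cap\cK_t$, where $\cF$ is a final group. The \emph{overlap graph} is the bipartite graph with a vertex for each initial group, a vertex for each trace, and an edge between an initial group and a trace whenever they intersect. A layout is \emph{acyclic} if this graph is a forest. It is \emph{periodic} if the shift $j\mapsto j+k$ carries the traces and the unchanged nodes of each initial codeword to those of the next.
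\end{definition}

\begin{remark}\label{rem:acyclic}
Call a layout \emph{consecutive} if its final groups are the sets $[r^F]^\tau$. Such a layout is acyclic for all $r^I$ and $r^F$. Indeed, list the edges in the left-to-right order of the corresponding intersections. Each intersection begins an initial group or a trace, so each edge has an endpoint not seen before.

Every stable layout with $r^F=r^I$ is acyclic as well. In this case a final group can have an unchanged local parity exactly when it is an initial group. Stability therefore forces the two partitions to agree, and the overlap graph is a matching.
\end{remark}

The \emph{cells} of a layout are the sets $\cK_t$, the initial groups, the traces, and the \emph{atoms}, which are the nonempty intersections of an initial group with a final group. A set that arises in several ways counts as one cell. Every cell lies in one $\cK_t$, and a nonempty intersection of cells is a cell.

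\begin{definition}[Decoding task]
A \emph{local task} consists of an initial or final local group and a set $\cE$ of at most $\ell^I$ or $\ell^F$ of its nodes, respectively. A \emph{global task} consists of an initial codeword or the final codeword and a pattern $\cE$ that it is required to correct. In both cases:
\begin{enumerate}[(i)]
\item the \emph{survivors} are the nodes of the local group or codeword outside $\cE$;
\item $\cS$ is its set of information nodes, and $\cB=\cS\cap\cE$;
\item $\cP$ is the set of surviving parity nodes that are not new and whose supports meet $\cB$.
\end{enumerate}
\end{definition}

The requirements of a layout say precisely that the survivors of every task determine the symbols in $\cS$. Replacing $\cE$ by a subset gives another task.

\subsection{Related Work}

The closest result is~\cite[Theorem~1]{CSR}. It concerns stable optimal-distance LRCCs with $r^I=r^F=r$ and $\ell^I=\ell^F=\ell$. With $m=\min\{g^F,r\}$, it states that
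\begin{equation}\label{eq:CSR}
\frac{\bw}{\lambda\alpha}\;\ge\;\min\{g^I,m\}+\frac kr\cdot\frac{r+\ell}{m+\ell}\,(m-g^I)^+ .
\end{equation}
The codes of~\cite{MR23lrc} attain this for $g^F\le r$. We adopt the entropy model of~\cite{CSR}, which goes back to~\cite{SCR}. Shi and Fang~\cite{SF} determined the read bandwidth of stable optimal-distance splits for $g^I,g^F\le r$, again with $r$ and $\ell$ fixed. Ge, Gruica, Cai, Tang and Kruglik~\cite{GGCTK} gave cut-set bounds, and refinements of them, for merging arbitrary given linear codes. Those bounds are expressed through ranks and generalized weights of the codes, whereas we minimize over the codes. The number of nodes accessed in LRC conversion is studied in~\cite{Kong,GCT26,SFG}.

For MDS codes, the bandwidth of merging was determined in~\cite{MR23bw}, and splitting is studied in~\cite{MRsplit,SCR,WH25,WH26}. The idea that the distance of the initial code limits the cancellation of unwanted terms appears in the lower bounds for splitting~\cite{SCR,WH25,WH26,SF}, and we use it as well.

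Our construction divides each parity node into a part that is read and a part that is not, as do the constructions of~\cite{MR23bw,MR23lrc} based on piggybacking~\cite{piggyback}. Möbius inversion of supermodular functions is a standard tool in the theory of capacities; see~\cite{CJ,FG}. We prove the form of it that we need.

\section{Information-Theoretic Inequalities for LRC Storage}\label{sec:tools}

Let the message symbols $X_j$ be independent and uniform on $\Fq^\alpha$, and let $C_v$ be the content of node $v$. We begin with the fact that justifies Definition~\ref{def:layout}(ii); compare~\cite[Proposition~3 and Lemma~3]{CSR}.

\begin{proposition}\label{prop:support}
In an optimal-distance LRC, a parity node $v$ depends on $X_j$ if and only if $j\in\cS_v$.
\end{proposition}
\begin{IEEEproof}
Changing $X_j$ alone can affect only the $1+\ell+g$ nodes whose supports contain $j$. Since the distance is $g+\ell+1$, it affects all of them.
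\end{IEEEproof}

The next proposition describes a decoding task in the presence of side information.

\begin{proposition}\label{prop:task}
Consider an LRCC with layout $\Lambda$, and let $D$ be a random variable that determines all new nodes. Then every task satisfies
\[
\HH(X_\cS\mid D)-\HH(X_{\cS\setminus\cB}\mid D)\;\le\;\sum_{v\in\cP}\HH(C_v\mid D).
\]
\end{proposition}
\begin{IEEEproof}
A survivor outside $\cP$ is either new or has its support in $\cS\setminus\cB$. Hence $D$, $X_{\cS\setminus\cB}$ and $C_\cP$ determine all survivors, and so they determine $X_\cS$. Now apply subadditivity conditionally on $D$.
\end{IEEEproof}

A set function $\phi$ is \emph{supermodular} if $\phi(\cA)+\phi(\cA')\le\phi(\cA\cup\cA')+\phi(\cA\cap\cA')$ for all $\cA,\cA'$. Given a weight $y_\cT$ for each cell $\cT$, define
\[
Y(\cS)=\sum_{\text{cells }\cT\subseteq\cS}y_\cT\qquad(\cS\subseteq\cK).
\]
The following lemma is the only place where acyclicity is used.

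\begin{lemma}\label{lem:mobius}
Let the layout be acyclic, and let $\phi$ be a nonnegative supermodular function on the subsets of $\cK$ with $\phi(\emptyset)=0$. There are weights $y_\cT\ge0$ such that $Y(\cS)\le\phi(\cS)$ for all $\cS\subseteq\cK$, with equality whenever $\cS$ is a cell.
\end{lemma}
\begin{IEEEproof}
Define the weights recursively, from smaller cells to larger ones, by the equations $Y(\cT)=\phi(\cT)$. For a family $\mathfrak A$ of cells, none containing another, let $W(\mathfrak A)$ be the total weight of the cells that lie in at least one member of $\mathfrak A$. We claim that
\begin{equation}\label{eq:antichain}
W(\mathfrak A)\le\phi\Big(\bigcup\mathfrak A\Big).
\end{equation}

We use induction on $|\mathfrak A|$, the empty family being trivial. An atom lies in every cell that it meets, and $\cK_t$ contains every cell that it meets. Distinct initial groups are disjoint, and so are distinct traces. Thus two members of $\mathfrak A$ can meet only if one is an initial group, the other is a trace, and neither is an atom. Since the overlap graph is a forest, some $\cA\in\mathfrak A$ meets at most one other member.

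Put $\mathfrak A'=\mathfrak A\setminus\{\cA\}$ and $\cU=\bigcup\mathfrak A'$. The set $\cA\cap\cU$ is empty or is the intersection of $\cA$ with a single member of $\mathfrak A'$. Hence the cells that lie both in $\cA$ and in a member of $\mathfrak A'$ are exactly the cells in $\cA\cap\cU$, and their total weight is $\phi(\cA\cap\cU)$. It follows that
\begin{align*}
W(\mathfrak A)&=W(\mathfrak A')+\phi(\cA)-\phi(\cA\cap\cU)\\
&\le\phi(\cU)+\phi(\cA)-\phi(\cA\cap\cU)\tag{Induction}\\
&\le\phi(\cA\cup\cU),\tag{Supermodularity}
\end{align*}
which proves~\eqref{eq:antichain}.

The hypotheses imply that $\phi$ is monotone. Applying~\eqref{eq:antichain} to the maximal cells in $\cS$ gives $Y(\cS)\le\phi(\cS)$. Applying it to the maximal cells properly contained in a cell $\cT$ gives $\phi(\cT)-y_\cT\le\phi(\cT)$, so $y_\cT\ge0$.
\end{IEEEproof}

The last lemma of this section selects the erasure patterns used for the closed forms.

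\begin{lemma}\label{lem:select}
Let $1\le\ell\le h\le s$ and $M\ge1$ be integers. Let $\cU$ be a nonempty set of at most $Ms$ elements with weights $\eta_v\ge0$, partitioned into classes of size at most $s$. Suppose that there are at most $M$ classes, or that $h^2\le\ell Ms$. Then some $\cE\subseteq\cU$ has at most $h$ elements in one class, at most $\ell$ elements in every other class, and
\[
\eta(\cE)\;\ge\;\frac{h+(M-1)\ell}{Ms}\,\eta(\cU).
\]
\end{lemma}
\begin{IEEEproof}
The coefficient on the right is $\pi=\frac\ell s+\frac{h-\ell}{Ms}\le1$. If there are at most $M$ classes, take the $h$ heaviest elements of the heaviest class and the $\ell$ heaviest elements of each other class, or the whole class if it is too small. The heaviest class has weight at least $\eta(\cU)/M$, so $\eta(\cE)\ge\pi\eta(\cU)$.

Now suppose that $h^2\le\ell Ms$. Choose one special class with probability proportional to its size. From a class of size $c$, take a uniformly random subset of size $\min\{h,c\}$ if it is special and of size $\min\{\ell,c\}$ otherwise. An element of this class is taken with probability at least
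\[
\frac{\min\{\ell,c\}}{c}+\frac{\min\{h,c\}-\min\{\ell,c\}}{Ms}.
\]
This is at least $\pi$ when $c\le\ell$ or $c\ge h$. It is also at least $\pi$ when $\ell<c<h$, because then
\[
\frac\ell c-\frac\ell s\;\ge\;\frac{\ell(h-c)}{ch}\;\ge\;\frac{\ell(h-c)}{h^2}\;\ge\;\frac{h-c}{Ms}.
\]
Thus the expectation of $\eta(\cE)$ is at least $\pi\eta(\cU)$.
\end{IEEEproof}

\section{Bandwidth Cost of LRCCs in the Merge Regime}\label{sec:bandwidth}

Fix a layout $\Lambda$. Our linear program has a variable $\theta_v\in[0,1]$ for each initial node $v$ and a variable $y_\cT\ge0$ for each cell $\cT$. In the construction, $\theta_v$ is the fraction of $v$ that is not read, and $\alpha y_\cT$ is the number of linear combinations of $X_\cT$ that the coordinator extracts from the parities. Let
\[
R(\cS)=\sum_{v\text{ initial parity},\ \cS_v\subseteq\cS}(1-\theta_v).
\]
Define $\OPT(\Lambda)$ as the minimum of $\sum_{v\text{ initial}}(1-\theta_v)$ subject to
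\begin{align}
&R(\cI)\le Y(\cI)\ \text{ for every initial group }\cI,\qquad R(\cK_t)=Y(\cK_t)\ \text{ for every }t,\tag{C1}\label{C1}\\
&\theta(\cB)\le Y(\cS)-Y(\cS\setminus\cB)+\theta(\cP)\ \text{ for every task.}\tag{C2}\label{C2}
\end{align}
Here $Y(\cS)-Y(\cS\setminus\cB)$ is the weight of the cells in $\cS$ that meet $\cB$. The program is feasible: take $y=0$, with $\theta_v=0$ on information nodes and $\theta_v=1$ on parity nodes. It therefore has a rational optimal point.

Call a point $(\theta,y)$ \emph{periodic} if the shift carries the values $\theta_v$ and the nonzero weights $y_\cT$ of each initial codeword to those of the next.

\begin{remark}\label{rem:split}
Every cell and the support of every initial node lie in a single $\cK_t$. So~\eqref{C2} for $\cB$ is the sum over $t$ of~\eqref{C2} for the smaller tasks with erased information set $\cB\cap\cK_t$ and the same erased parities. If $\cB\subseteq\cK_t$, the constraint does not change when we remove from $\cE$ all nodes that are not in the $t$-th initial codeword. Hence the program splits into $\lambda$ independent programs, and the $t$-th has objective $k-\theta(\cK_t)+Y(\cK_t)$. For a periodic layout these programs are identical, so there is a periodic rational optimal point.
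\end{remark}

\subsection{Conversion Coordinator and Bandwidth Analysis}

Let $D_v$ be the data sent by the initial node $v$, and let $D$ be the whole download. Then $D_v$ is a function of $C_v$, the new nodes are functions of $D$, and $\bw\ge\alpha\sum_v\HH(D_v)$.

\begin{lemma}\label{lem:converse}
Every LRCC with an acyclic layout $\Lambda$ has $\bw\ge\alpha\,\OPT(\Lambda)$.
\end{lemma}
\begin{IEEEproof}
Order the initial nodes arbitrarily. Put $b_v=\HH(D_v\mid(D_w)_{w<v})$ and $\theta_v=1-b_v\in[0,1]$. Then $\sum_v(1-\theta_v)=\HH(D)\le\bw/\alpha$, so it suffices to find weights $y$ that make $(\theta,y)$ feasible. Note that
\begin{equation}\label{eq:unread}
\HH(C_v\mid D)\le\HH(C_v\mid D_v)=\HH(C_v)-\HH(D_v)\le\theta_v .
\end{equation}

For $\cS\subseteq\cK$, define
\[
\phi(\cS)=\II(D;X_\cS)-\sum_{j\in\cS}b_j=\theta(\cS)-\HH(X_\cS\mid D).
\]
This function is supermodular, since conditional entropy is submodular, and $\phi(\emptyset)=0$. The downloads from nodes with support in $\cS$ are determined by $D$ and also by $X_\cS$. With the chain rule, this gives
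\[
\sum_{v:\,\cS_v\subseteq\cS}b_v\;\le\;\HH\big((D_v)_{v:\,\cS_v\subseteq\cS}\big)\;\le\;\II(D;X_\cS),
\]
with equality throughout for $\cS=\cK$. Therefore
\begin{equation}\label{eq:Rphi}
0\le R(\cS)\le\phi(\cS)\quad\text{for all }\cS,\qquad R(\cK)=\phi(\cK).
\end{equation}

Let $y$ be given by Lemma~\ref{lem:mobius}. The initial codewords, together with their downloads, are independent. Hence $\phi(\cS)=\sum_t\phi(\cS\cap\cK_t)$, and the same identity holds for $R$ and $Y$. Since $Y=\phi$ on cells,~\eqref{eq:Rphi} now implies~\eqref{C1}.

For any task, each set $\cS\cap\cK_t$ is empty or a cell, so $Y(\cS)=\phi(\cS)$. Consequently,
\begin{align*}
Y(\cS)-Y(\cS\setminus\cB)&\ge\phi(\cS)-\phi(\cS\setminus\cB)\tag{Lemma~\ref{lem:mobius}}\\
&=\theta(\cB)-\HH(X_\cS\mid D)+\HH(X_{\cS\setminus\cB}\mid D)\\
&\ge\theta(\cB)-\theta(\cP).\tag{Proposition~\ref{prop:task}, Equation~\eqref{eq:unread}}
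\end{align*}
This is~\eqref{C2}.
\end{IEEEproof}

\subsection{A Matching Construction}

We use the matrix form of Hall's theorem~\cite{edmonds}: a matrix whose nonzero entries are distinct indeterminates has independent columns if and only if every set of $m$ columns has nonzero entries in at least $m$ rows, for every $m$. The same holds with rows and columns exchanged.

\begin{lemma}\label{lem:construction}
Let $\Lambda$ be any layout and $(\theta,y)$ a rational feasible point. Let $\alpha\ge1$ be an integer such that all $\alpha\theta_v$ and $\alpha y_\cT$ are integers. For every sufficiently large $q$, there is a linear LRCC with layout $\Lambda$ whose coordinator reads $(1-\theta_v)\alpha$ stored subsymbols from each initial node $v$. If $(\theta,y)$ is periodic, one initial code suffices.
\end{lemma}
\begin{IEEEproof}
We first work over a field of rational functions over the prime field of $\Fq$. A \emph{generic combination} of a list of linear forms is a linear combination whose coefficients are fresh indeterminates.

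\emph{The code.} Designate the first $(1-\theta_j)\alpha$ coordinates of each $X_j$ as \emph{read}. For each cell $\cT$, take $\alpha y_\cT$ generic combinations of the coordinates of $X_\cT$, and call them the \emph{auxiliary forms} of $\cT$. Let $\cL(\cS)$ be the list of the read coordinates of $X_\cS$ and the auxiliary forms of all cells in $\cS$. The parity nodes are as follows.
\begin{enumerate}[(i)]
\item An initial parity node $v$ stores $(1-\theta_v)\alpha$ \emph{read} subsymbols, which are generic combinations of $\cL(\cS_v)$, and $\theta_v\alpha$ \emph{unread} subsymbols, which are generic combinations of the coordinates of $X_{\cS_v}$.
\item A new node $v$ stores $\alpha$ generic combinations of $\cL(\cS_v)$.
\end{enumerate}
Each node is a function of the symbols in its support.

\emph{Conversion.} The coordinator downloads all read coordinates and read subsymbols. It subtracts the contribution of the former from the latter. What remains is a matrix $A$ applied to the vector of values of the auxiliary forms. By the equalities in~\eqref{C1}, $A$ is square. Its entry in a row of $v$ and a column of $\cT$ is an indeterminate if $\cT\subseteq\cS_v$, and zero otherwise.

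Consider any set of rows. The supports of initial parity nodes are nested or disjoint, so the maximal supports $\cS_1,\dots,\cS_m$ of these rows are disjoint. By~\eqref{C1}, the number of rows is at most $\alpha\sum_iR(\cS_i)\le\alpha\sum_iY(\cS_i)$, which is the number of columns that they meet. Hence $A$ is invertible. The coordinator thus learns the values of all forms in $\cL(\cK)$, and it computes the new nodes from them.

\emph{Decoding.} Fix a task. We must show that no nonzero message supported on $\cB$ is annihilated by all surviving parities. We first prove the following statement.
\begin{quote}
$(*)$ No nonzero message supported on $\cB$ is annihilated both by $\cL(\cS)$ and by the unread subsymbols of the nodes in $\cP$.
\end{quote}
The read coordinates of such a message vanish, which leaves $\alpha\theta_j$ unknowns for each $j\in\cB$. On these unknowns, the auxiliary forms in $\cL(\cS)$ and the unread subsymbols of $\cP$ give a matrix whose nonzero entries are distinct indeterminates. Take a set of columns, and let $\cB'\subseteq\cB$ be the set of nodes to which they belong. There are at most $\alpha\theta(\cB')$ of these columns. They meet $\alpha[Y(\cS)-Y(\cS\setminus\cB')+\theta(\cP')]$ rows, where $\cP'$ consists of the nodes of $\cP$ whose supports meet $\cB'$. Hall's condition therefore follows from~\eqref{C2} for the pattern $\cE\setminus(\cB\setminus\cB')$, and $(*)$ holds.

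We treat local tasks before global ones. The \emph{top} nodes of a local task are its surviving local parities, and those of a global task are its surviving global parities. All top nodes have support $\cS$. Let $p$ be their number, and let $N$ be the space of messages supported on $\cB$ that are annihilated by all other survivors. Then $\dim N\le p\alpha$. For a local task this holds because $|\cB|\le p$. For a global task, the local tasks show that the $\tau$-th group contributes at most $\alpha(e_\tau-\ell)^+$ to $\dim N$, and~\eqref{eq:admissible} applies.

We now impose the subsymbols of the top nodes one at a time, using the following observation. Suppose that a list of forms has no common nonzero root in a nonzero subspace. Then a combination of the list is nonzero on that subspace, provided that its coefficients are distinct indeterminates occurring neither in the list nor in the equations of the subspace. To see this, evaluate it at a nonzero vector of the subspace that does not involve those indeterminates.

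Let $a$ be the number of unread subsymbols of the top nodes. By the observation, applied to the coordinates of $X_\cS$, they cut $N$ down to a space $N'$ of dimension $(\dim N-a)^+\le p\alpha-a$. All unread subsymbols of $\cP$ vanish on $N'$. So, by $(*)$, the list $\cL(\cS)$ has no common nonzero root in $N'$. The other $p\alpha-a$ subsymbols of the top nodes are generic combinations of $\cL(\cS)$, and by the observation they cut $N'$ down to zero.

\emph{One initial code.} If $(\theta,y)$ is periodic, use the same indeterminates for corresponding auxiliary forms and initial parities in all initial codewords. The matrix $A$ and the matrix in $(*)$ are block diagonal with respect to the sets $\cK_t$. The indeterminates within each block are still distinct, so both rank statements persist. If $\cS$ lies in one $\cK_t$, the last step involves only one initial codeword. Otherwise all top nodes are new and have their own indeterminates. In both cases the last step is unaffected.

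\emph{Specialization.} We have shown that finitely many determinants are nonzero polynomials. The degree of their product is bounded in terms of $\Lambda$, $(\theta,y)$ and $\alpha$ only. When $q$ exceeds this bound, the product is nonzero at some point with coordinates in $\Fq$, and this point gives the required code.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be an acyclic layout for merging $\lambda\ge2$ codewords of $(k,g^I,r^I,\ell^I)$-LRCs into a codeword of a $(\lambda k,g^F,r^F,\ell^F)$-LRC. For every $q$ and $\alpha$, every LRCC with layout $\Lambda$, linear or not, satisfies
\[
\bw\;\ge\;\alpha\,\OPT(\Lambda).
\]
There is an integer $\alpha_0\ge1$ such that a linear LRCC with layout $\Lambda$ attains equality whenever $\alpha_0\mid\alpha$ and $q$ is sufficiently large. Its initial codes may differ from one another. If $\Lambda$ is periodic, they can be taken equal.
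\end{theorem}
\begin{IEEEproof}
The bound is Lemma~\ref{lem:converse}. For equality, apply Lemma~\ref{lem:construction} to a rational optimal point, with $\alpha_0$ a common denominator of its entries. If $\Lambda$ is periodic, Remark~\ref{rem:split} lets us choose this point periodic.
\end{IEEEproof}

By Remark~\ref{rem:acyclic}, the theorem applies to consecutive layouts for all parameters, and to all stable layouts with $r^F=r^I$. The first example below has groups that cut across each other. The second shows that acyclicity cannot be omitted.

\begin{example}
Consider optimal-distance conversion from $(6,1,3,1)$ to $(12,1,2,1)$ with the consecutive layout. In $\cK_1$, the initial groups are $\{1,2,3\}$ and $\{4,5,6\}$, and the final groups are $\cF_i=[2]^i$ for $i\in[3]$. Add~\eqref{C2} for the final global tasks $\cE=\cF_1$ and $\cE=\cF_3$ and the final local tasks $\cE=\{3\}$ and $\cE=\{4\}$. This gives $\theta(\cK_1)\le Y(\cK_1)+y_{\cF_2}+y_{\cK_1}$. Since there is one initial global parity,~\eqref{C1} gives $y_{\cF_2}+y_{\cK_1}\le1$. So at least $5\alpha$ subsymbols are read per initial codeword. This is attained by reading nodes $3$ and $4$ and all three parities, with $y_{\cF_1}=y_{\cF_3}=y_{\cK_1}=1$ and all other weights in $\cK_1$ zero.
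\end{example}

\begin{example}\label{ex:cycle}
Consider optimal-distance conversion from $(4,1,2,1)$ to $(8,1,2,1)$. Arrange the message of each initial codeword as a $2\times2$ array, with the rows as initial groups and the columns as final groups. The overlap graph consists of $4$-cycles. Over $\mathbb F_5$, take row sums and column sums as local parities. Take $G=X_{11}+2X_{12}+3X_{21}+4X_{22}$ as the initial global parity, and the sum of the two initial global parities as the final one. The coefficients are nonzero and distinct, so both codes have distance $3$. The row sums and $G$ determine the column sums. Thus three nodes are read per initial codeword.

In the linear program, label the columns $\cF_1,\cF_2$ of $\cK_1$ so that $y_{\cF_2}\le y_{\cF_1}$. Then~\eqref{C1} gives $y_{\cF_2}\le1/2$. Adding~\eqref{C2} for the final global task $\cE=\cF_1$ and the final local tasks $\cE=\{j\}$, $j\in\cF_2$, gives $\theta(\cK_1)\le Y(\cK_1)+y_{\cF_2}$. So the program has value at least $7/2$ per initial codeword, and it is not a lower bound for this layout.
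\end{example}

\subsection{Closed Forms and Optimality over Layouts}

In this subsection we assume that $r^F\ne k$, and we put
\[
\mu=\frac{k}{r^I},\qquad h^I=g^I+\ell^I,\qquad h^F=g^F+\ell^F,\qquad h=\max\{h^I,h^F\}.
\]
Let $\ell^0=\min\{\ell^I,\ell^F\}$ if $r^F=r^I$, let $\ell^0=0$ otherwise, and put $n=r^I+\ell^0$. By Proposition~\ref{prop:support}, all initial global parities are retired, and each initial local group has at most $n$ unchanged nodes. Let $\Lambda_0$ be the consecutive layout that keeps the first $\ell^0$ local parities of every initial group and requires maximal recoverability of all codes. This layout is stable, so it also minimizes the write bandwidth.

To compare $\Lambda_0$ with other layouts, we need constraints that hold without acyclicity. Fix an optimal-distance LRCC and one of its initial codewords. Let $u$ be the sum of $\HH(D_v)$ over its global parities. For each of its groups $\cI$, let $c_\cI$ be the same sum over the local group of $\cI$. Then $u\le g^I$, and at least $\alpha(u+\sum_\cI c_\cI)$ subsymbols are read from this codeword. Put $\eta_v=1-\HH(D_v)$. The \emph{residue} of a set $\cE$ of unchanged nodes consists of its nodes in those final local groups that contain more than $\ell^F$ nodes of $\cE$.

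\begin{lemma}\label{lem:cut}
Let $\cJ$ be a union of $p$ groups of the fixed initial codeword, let $\cU$ be the set of unchanged nodes in their local groups, and let $\cE\subseteq\cU$.
\begin{enumerate}[(i)]
\item If the residue of $\cE$ has at most $h^F$ nodes, then $u+\sum_{\cI\subseteq\cJ}c_\cI\ge pr^I-\eta(\cU\setminus\cE)$.
\item If the residue of $\cE$ has at most $h$ nodes, then $\eta(\cE)\le g^I+p\ell^I$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Condition throughout on $X_{\cK\setminus\cJ}$. This fixes all initial nodes except the $p$ local groups and the $g^I$ global parities under consideration, and it leaves $X_\cJ$ with entropy $pr^I$. The variables $D$ and $C_{\cU\setminus\cE}$ now determine every final node outside $\cE$. By local repair, they determine every final node outside the residue.

In case (i), the final code then recovers $X_\cJ$. The conditional entropy of $D$ is at most $u+\sum_{\cI\subseteq\cJ}c_\cI$, and $\HH(C_v\mid D)\le\eta_v$. This gives the first inequality.

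In case (ii), reveal in addition all retired nodes of the fixed codeword. Now this codeword and the final codeword are both known outside the residue, so the code with the larger distance recovers $X_\cJ$. Everything used is determined by $D_\cE$ and the contents of $p(r^I+\ell^I)+g^I-|\cE|$ nodes. Hence $pr^I\le p(r^I+\ell^I)+g^I-\eta(\cE)$.
\end{IEEEproof}

The first closed form is attained in cases where the groups are kept or joined.

\begin{theorem}\label{thm:coarse}
Suppose that $r^F\ne k$ and $h^F\le n$. Put $\rho=\min\{1,h^I/h^F\}$ and $\kappa=r^I-(n-h^F)\rho$. Every optimal-distance LRCC, whatever its layout, satisfies
\[
\frac{\bw}{\lambda\alpha}\;\ge\;\max\{\kappa,\ \mu\kappa-(\mu-1)g^I\}.
\]
For suitable $\alpha$ and large $q$, a stable maximally recoverable LRCC with one initial code attains this bound in each of the following cases:
\begin{enumerate}[(i)]
\item $r^F=r^I$ and $\ell^F\le\ell^I$;
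\item $r^I\mid r^F$, $r^F>r^I$, $g^F\ge g^I$ and $g^F\ell^I\ge g^I\ell^F$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Apply Lemma~\ref{lem:cut} to a single group $\cI$, and put $\bar\eta=\eta(\cU)/n\le1$. Let $\cE$ consist of the $h^F$ nodes of $\cU$ with the largest $\eta_v$, or of all of $\cU$ if it is smaller. Then $\eta(\cE)\ge h^F\bar\eta$. Part (ii) of the lemma gives $\bar\eta\le\rho$, and part (i) then gives $u+c_\cI\ge\kappa$. Using this for one group gives the first term of the maximum. Summing it over the $\mu$ groups and using $u\le g^I$ gives the second.

\emph{Attainment.} By Lemma~\ref{lem:construction}, it suffices to give a periodic feasible point for $\Lambda_0$. Put
\[
e=h^F\rho-\ell^0,\qquad z=\min\{e,g^I\},\qquad w=e-z .
\]
Since $h^F\rho=\min\{h^I,h^F\}$, we have $0\le z\le g^I$ and $0\le w\le\ell^I-\ell^0$. Let $\theta_v=\rho$ on unchanged nodes. Let the values $1-\theta_v$ sum to $w$ over the retired local parities of each group, and to $z$ over the global parities of each codeword, in equal shares. Give weight $\ell^0(1-\rho)+w$ to each initial group, weight $z$ to each $\cK_t$, and weight zero to the other cells. Here and below, weights given to the same set are added. All constraints in~\eqref{C1} hold with equality.

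By Remark~\ref{rem:split}, we need to check~\eqref{C2} only for nonempty $\cB\subseteq\cK_t$. In a task of an initial code, the cells in $\cS$ that meet $\cB$ have weight at least $\sum_{v\in\cP}(1-\theta_v)$. So the right side of~\eqref{C2} is at least $|\cP|$. Moreover, $|\cP|\ge|\cB|$, by $|\cE|\le\ell^I$ for a local task and by~\eqref{eq:admissible} for a global task.

In a task of the final code, every initial group $\cI$ that meets $\cB$ lies in $\cS$. Let $s_\cI$ be the number of its unchanged nodes that are erased. Its erased information nodes, its surviving unchanged parities and its weight together contribute
\[
(s_\cI-\ell^0)\rho-\ell^0(1-\rho)-w=(s_\cI-\ell^F)\rho-\delta,\qquad\text{where }\delta=\ell^0+w-\ell^F\rho,
\]
to the left side minus the right side of~\eqref{C2}. We have $\delta\ge0$. In case (i) this holds because $\ell^0=\ell^F$. In case (ii) the hypotheses give $g^F\rho\ge g^I$, so $w\ge h^F\rho-g^I\ge\ell^F\rho$.

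For a local task, $s_\cI\le\ell^F$, so no contribution is positive. For a global task,~\eqref{eq:admissible} gives $\sum_\cI(s_\cI-\ell^F)\le g^F$. The contributions then sum to at most $g^F\rho-\delta=z$, the weight given to $\cK_t$. This proves~\eqref{C2}.

The objective per codeword is $\mu n(1-\rho)+\mu w+z$, and $\kappa=n(1-\rho)+e$. If $e\ge g^I$, the objective equals $\mu\kappa-(\mu-1)g^I$. If $e<g^I$, then $\rho=1$ and it equals $\kappa$.
\end{IEEEproof}

For $r^F=r^I=r<k$ and $\ell^F=\ell^I$, the condition $h^F\le n$ reads $g^F\le r$, and the bound equals~\eqref{eq:CSR}. Thus, in that range, neither rewriting local parities nor regrouping the data can improve on~\eqref{eq:CSR}, and maximal recoverability costs no extra bandwidth.

The second closed form concerns groups that are subdivided or receive more local parities.

\begin{theorem}\label{thm:fine}
Suppose that $r^F\ne k$, that $r^I=\nu r^F$ for an integer $\nu\ge1$, that $\ell^F\ge\ell^I$, and that $h\le r^F+\ell^0$. Put
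\[
\rho=\min_{m\in\{1,\mu\}}\frac{g^I+m\ell^I}{h+(m\nu-1)\ell^F}.
\]
Let $p=\mu$ if $\nu\ell^F\rho\ge\ell^I$, and let $p=1$ otherwise. Then
\begin{equation}\label{eq:fine}
\frac{\bw}{\lambda\alpha}\;\ge\;k-\mu n\rho+(g^F+\nu\ell^F)\rho+(\mu-1)\max\{\nu\ell^F\rho,\ \ell^I\}
\end{equation}
holds for every optimal-distance LRCC in which each final group lies in an initial group. If $h^2\le pn\ell^F$, it holds for every optimal-distance LRCC. For suitable $\alpha$ and large $q$, equality is attained by a stable maximally recoverable LRCC with layout $\Lambda_0$ and one initial code.
\end{theorem}
\begin{IEEEproof}
Note that $0<\rho\le1$, that $\nu\ell^0=\ell^0$, and that $n=\nu(r^F+\ell^0)$. Put $x=\nu\ell^F\rho-\ell^I$. The definition of $\rho$ says that
\begin{equation}\label{eq:rho}
(h-\ell^F)\rho+mx\le g^I\qquad\text{for }m\in\{1,\mu\},
\end{equation}
with equality for at least one $m$. The left side is largest for $m=p$, so equality holds there. If $x<0$, it follows that $h-\ell^F>g^I\ge h^I-\ell^F$. Hence
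\begin{equation}\label{eq:negative}
x<0\quad\Longrightarrow\quad h=h^F>h^I\ \text{ and }\ g^F\rho+x=g^I .
\end{equation}

\emph{Lower bound.} Let $\cJ$ be a union of $p$ groups of an initial codeword, let $\cU$ be as in Lemma~\ref{lem:cut}, and put $\bar\eta=\eta(\cU)/(pn)$. The final local groups partition $\cU$ into classes of size at most $s=r^F+\ell^0$, and $|\cU|\le Ms$ for $M=p\nu$. If each final group lies in an initial group, there are $M$ classes. So under either hypothesis, Lemma~\ref{lem:select} gives for each $h'\in\{h^F,h\}$ a set $\cE\subseteq\cU$ with a residue of at most $h'$ nodes and
\[
\eta(\cE)\ge\big(h'+(p\nu-1)\ell^F\big)\bar\eta .
\]
With $h'=h$, Lemma~\ref{lem:cut}(ii) gives $\bar\eta\le\rho$. With $h'=h^F$, Lemma~\ref{lem:cut}(i) and $pn\ge g^F+p\nu\ell^F$ then give
\[
u+\sum_{\cI\subseteq\cJ}c_\cI\;\ge\;pr^I-(pn-g^F-p\nu\ell^F)\rho .
\]
If $x\ge0$, then $p=\mu$ and the right side is that of~\eqref{eq:fine}. If $x<0$, then $p=1$, and by~\eqref{eq:negative} the inequality reads $u+c_\cI\ge r^I-n\rho+h^I$. Summing over the groups and using $u\le g^I$ gives $u+\sum_\cI c_\cI\ge k-\mu n\rho+\mu\ell^I+g^I$, which again is the right side of~\eqref{eq:fine}.

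\emph{Attainment.} We give a periodic feasible point for $\Lambda_0$. Put $z=g^F\rho-x^-$ and $\sigma=z+\mu x^+$. If $x<0$, then $z=\sigma=g^I$ by~\eqref{eq:negative}. If $x\ge0$, then $0\le z\le\sigma\le g^I$ by~\eqref{eq:rho}. Let $\theta_v=\rho$ on unchanged nodes, $\theta_v=0$ on retired local parities, and $\theta_v=\zeta:=1-\sigma/g^I$ on initial global parities. If $g^I=0$, then $\sigma=0$ and we put $\zeta=0$. Give weight $(\ell^F-\ell^0)\rho$ to each final group, weight $x^-$ to each initial group, and weight $z$ to each $\cK_t$.

The values $1-\theta_v$ sum to $\ell^I-\ell^0\rho$ over the local parities of an initial group. The weights given to that group and to its $\nu$ final groups sum to $\ell^I-\ell^0\rho+x^+$. Together with $\sigma=z+\mu x^+$, this proves~\eqref{C1}.

For~\eqref{C2}, let $\cB\subseteq\cK_t$ be nonempty. Every final group $\cF$ that meets $\cB$ lies in $\cS$. Let $s_\cF$ be the number of erased nodes among its $r^F+\ell^0$ unchanged nodes. Its erased information nodes, its surviving unchanged parities and its weight together contribute $(s_\cF-\ell^F)\rho$ to the left side minus the right side of~\eqref{C2}. In a local task of either code, $s_\cF\le\ell^F$, so the constraint holds.

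In a global task, the right side also contains the weights given to $\cK_t$ and to at least one initial group, which sum to at least $z+x^-=g^F\rho$. For the final code,~\eqref{eq:admissible} gives $\sum_\cF(s_\cF-\ell^F)\le g^F$, and the constraint follows.

For an initial code, suppose that $i$ global parities survive and that $\cB$ meets $a\ge1$ initial groups. Then $\cB$ meets at least $a$ final groups, and $\sum_\cF s_\cF\le i+a\ell^I$ by~\eqref{eq:admissible}. Since $\ell^F\ge\ell^I$, we get $\sum_\cF(s_\cF-\ell^F)\le i+\ell^I-\ell^F$. It remains to show that
\[
(i+\ell^I-\ell^F)\rho\;\le\;g^F\rho+i\zeta\qquad\text{for }0\le i\le g^I .
\]
Both sides are affine in $i$, and the inequality is clear for $i=0$. For $i=g^I$ it reads $(h^I-h^F)\rho+\sigma\le g^I$. If $h^I\le h^F$, this follows from $\sigma\le g^I$. Otherwise $x\ge0$ by~\eqref{eq:negative}, and it is~\eqref{eq:rho} for $m=\mu$.

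The objective per codeword is $k(1-\rho)+\mu(\ell^I-\ell^0\rho)+\sigma$, which equals the right side of~\eqref{eq:fine}. Lemma~\ref{lem:construction} completes the proof.
\end{IEEEproof}

\begin{remark}
For $\nu=1$, the bound~\eqref{eq:fine} applies to every stable optimal-distance LRCC with these parameters, by Remark~\ref{rem:acyclic}. For $\mu=1$ and $g^F=0$, each initial codeword is an MDS codeword that is split into $\nu$ MDS codewords, and~\eqref{eq:fine} reduces to the value known from~\cite{MRsplit,SCR,WH25}.

The last row of Table~\ref{tab:values} shows the effect of the initial distance. Each initial codeword has to supply two new local parities and its share of two global parities, and it retires four global parities. Nevertheless, the coordinator must read $36/7>4$ nodes' worth of data from it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the minimum read bandwidth of merging optimal-distance or maximally recoverable LRCs for every acyclic layout, with arbitrary changes of the locality and of the numbers of parities. The minimum is the value of a linear program. Linear codes over large fields attain it for suitable node sizes, with one initial code when the layout is periodic. For the two families in Theorems~\ref{thm:coarse} and~\ref{thm:fine}, we evaluated the minimum and gave conditions under which no other layout does better.

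\paragraph*{Open Problems and Future Work}
We have not determined the optimum for general cyclic layouts, and Example~\ref{ex:cycle} shows that our program does not give it. Outside the two families, we have also not determined which layout is best for given parameters. For layouts that are not periodic, it remains open whether one initial code can always attain the optimum. Finally, our construction is an existence proof, and explicit codes with small fields and small $\alpha$ would be needed in practice.

\end{document}
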